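\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{titlepage}
\begin{center}
{\bf Free energy of two Derrida's models and the 4-cycles\\ of a regular connectivity matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}

Two independent Gaussian random energy models, each with $2^N$ levels and no ferromagnetic level, are joined by a matrix of permitted pairs. All its row and column sums are equal to $2^{hN+o(N)}$, $0<h<1$. At every fixed positive temperature, the leading matrix-dependent term of the mean free energy is proved to be an exponentially small sum over the 4-cycles of the matrix, provided that $h>1/2$ or that the constraint is translation invariant (a fixed overlap, for example). The exponent of this term is calculated in all phases, and its constant inside the two spin glass phases.
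\end{titlepage}

The random energy model (REM) was introduced and solved by Derrida \cite{D}, and its finite size corrections are known in detail \cite{D,DM}. Sourlas \cite{S} related it to error correcting codes. With the coding of correlated sources in mind, Allakhverdian and Saakian \cite{AS} joined two REMs by a connectivity matrix $C$, which lists the permitted pairs of levels. They found the phases of this system, and finite size effects in its ferromagnetic variant. The matrix enters their formulas only through the number of partners of a level.

What else in $C$ does the free energy depend on, and by how much? The nonhierarchical models solved by Bolthausen and Kistler \cite{BK} include a matrix made of disjoint blocks, but not a general one. The partition function is a bilinear form in independent variables. Limit laws of quadratic forms on graphs have been studied for Bernoulli variables \cite{BMM} and for variables with a fixed law of finite variance \cite{BDMM}. For random signs, the number of 4-cycles decides whether the limit is Gaussian \cite{BDM,BDMM}. These limit theorems do not reach exponentially small terms. The idea that cycles give the corrections to a tree approximation is that of the loop series \cite{CC}. We know no estimate of this series for the present case, where the degree grows exponentially and rare levels dominate.

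In this work we show that, for a matrix with equal row and column sums, every 4-cycle lowers $\langle\ln Z\rangle$ by an amount which we calculate. The remainder is exponentially smaller than this effect unless the matrix has very few 4-cycles. The exact statements are Theorems 1 and 2 and the Corollary. Each follows the calculation which proves it.

\bigskip

Take two sets of $M=2^N$ independent centered Gaussian energy levels, with variances $N/2$ and $NJ^2/2$, at inverse temperature $B>0$. Exchanging the subsystems and rescaling $B$, we may suppose that $0<J\le1$. In terms of standard normal variables $x_\alpha,y_\beta$,
\begin{equation}\label{Z}
Z=\sum_{\alpha,\beta=1}^M C_{\alpha\beta}\,e^{\lambda_1x_\alpha+\lambda_2y_\beta},\qquad
\lambda_1=B\sqrt{N/2},\quad \lambda_2=J\lambda_1 .
\end{equation}
Brackets denote the Gaussian average, and $\langle\ln Z\rangle$ is called the free energy. The entries of $C$ are 0 or 1, and we assume throughout that
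\begin{equation}\label{reg}
\sum_\beta C_{\alpha\beta}=\sum_\alpha C_{\alpha\beta}=D,\qquad \frac{\ln D}{\ln M}\to h\in(0,1).
\end{equation}
(In \cite{AS} only the row sums are prescribed. We need both.) Let $d_{\alpha\alpha'}=(CC^T)_{\alpha\alpha'}$ be the number of common partners of $\alpha$ and $\alpha'$, and let $Q=\sum_{\alpha<\alpha'}\binom{d_{\alpha\alpha'}}2$ be the number of 4-cycles. By (\ref{reg}),
\begin{equation}\label{K}
\sum_{\alpha<\alpha'}d_{\alpha\alpha'}=M\binom D2,\qquad
K:={\rm tr}\,(CC^T)^2=4Q+MD(2D-1)\le MD^3 .
\end{equation}

The parameters $B,J,h$ are fixed, $N$ is large, and all estimates are uniform in $C$. A quantity independent of $C$ may depend on $D$. The letter $c$ denotes positive constants which may change from line to line. We put $L=N^2$ and call a term {\it negligible} if it is $O(e^{-cN^2})$.

As in \cite{D,AS}, we start from
\begin{equation}\label{rep}
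\langle\ln Z\rangle=\int_{-\infty}^\infty\big(e^{-e^u}-\Psi(u)\big)du,\qquad
\Psi(u)=\langle e^{-e^uZ}\rangle=\Big\langle\prod_{C_{\alpha\beta}=1}W(x_\alpha,y_\beta)\Big\rangle ,
\end{equation}
where
\[
W=1-U,\qquad U(x,y)=\chi(u+\lambda_1x+\lambda_2y),\qquad \chi(z)=1-e^{-e^z}.
\]
Note that $\frac12\min(1,e^z)\le\chi(z)\le\min(1,e^z)$. For $u<-L$ we have $0\le1-\Psi\le e^u\langle Z\rangle$. For $u>L$, keeping one term of $Z$ gives $\Psi\le\exp(-e^{u/2})+e^{-cu^2/N}$. So these two ranges contribute a constant independent of $C$ and a negligible term. From now on $|u|\le L$.

We shall expand $\Psi(u)$ at fixed $u$, then find the levels and the values of $u$ which matter, and at last calculate the constants.

\bigskip

First we remove the levels which alone make the product in (\ref{rep}) very small. Let $a^0(x)=\langle U\rangle_y$ and $v^0(y)=\langle U\rangle_x$. Call $x$ {\it cut} if $Da^0(x)>L$, and $y$ cut if $Dv^0(y)>L$. The cut values form upper half-lines. Let $p_1,p_2$ be the probabilities that $x,y$ are uncut, and let $\E$ be the average over independent levels conditioned to be uncut. Define
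\[
a(x)=\E_yU,\qquad v(y)=\E_xU,\qquad \bar U=\E U,\qquad s=\E U^2 .
\]
Since $U$ is increasing, $a\le a^0\le L/D$ and $v\le v^0\le L/D$ on the uncut levels.

Given that a level is cut, the product over its $D$ partners has mean at most $(1-L/D)^D\le e^{-L}$. Therefore
\begin{equation}\label{cut}
\Psi=(p_1p_2)^M\,\E\prod_\alpha G_\alpha+O(Me^{-L}),\qquad
G(y_1,\dots,y_D)=\E_x\prod_{j=1}^DW(x,y_j).
\end{equation}
Here and below the index $\alpha$ means that a function is evaluated on the partners of $\alpha$. We call $u$ {\it regular} if
\begin{equation}\label{regular}
p_1p_2\ge1-L/M\qquad\mbox{and}\qquad MD\bar U\le4L^2 .
\end{equation}

For all other $u$ the function $\Psi$ is negligible. This is clear if the first condition fails. For the second we use Finner's inequality \cite{F}: if each of some independent variables enters exactly $D$ of the functions $G_\alpha\ge0$, then $\E\prod G_\alpha\le\prod(\E G_\alpha^D)^{1/D}$. (For this use of it see \cite{GT}.) Now $\E G^D$ is the probability that a complete $D\times D$ block has no marked pair, when, given the levels, pairs are marked independently with probabilities $U$. The number of marks has mean $\mu=D^2\bar U$ and second moment at most $\mu(\mu+3L)$. It is thus positive with probability at least $\mu/(\mu+3L)$, and for $MD\bar U>4L^2$
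\[
\E\prod_\alpha G_\alpha\le\exp\Big(-\frac MD\,\frac{\mu}{\mu+3L}\Big)\le e^{-L}.
\]

\bigskip

Now let $u$ be regular. We approximate $G$ by a product, a multiplicative form of Hoeffding's projection \cite{H}. Put $G_0=\E G=\E(1-a)^D$, so that $G_0\ge1-4L^2/M\ge1/2$, and
\[
q(y)=\frac{\E_x[(1-a)^{D-1}W]}{G_0},\qquad \ell=G_0\prod_{j=1}^Dq(y_j),\qquad \Delta=G-\ell .
\]
Then $\E q=1$ and $\E[\Delta\,|\,y_j]=0$ for every $j$. H\"older's inequality gives $q^D\le1/G_0$, hence $0\le\ell\le1$. Introduce
\[
w(y)=3D\big(v(y)+\bar U\big),\qquad \sigma(y)^2=\E_x(U-a)^2 .
\]
We have $w\le6L$, $\E w\le24L^2/M$ and $\E\sigma^2\le s$. From $G_0(q-1)=\E_x[(1-a)^{D-1}(a-U)]$ we get
\begin{equation}\label{q}
|q-1|\le2(v+\bar U),\qquad |q-1|\le2\sigma .
\end{equation}
Let $\bar w_\alpha$ be the arithmetic mean of $w$ over the partners of $\alpha$. By (\ref{q}) and the bound $1-G\le\sum_j v(y_j)$, both $G_\alpha$ and $\ell_\alpha$ lie in $[1-\bar w_\alpha,1]$.

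We apply Taylor's formula of second order to
\[
\Pi(\tau)=\prod_\alpha z_\alpha,\qquad z_\alpha=\ell_\alpha+\tau\Delta_\alpha\in[0,1],\qquad 0\le\tau\le1,
\]
and begin with the remainder. Always $|\Pi'''|\le M^3$. Since $e^t\le1+(e-1)t$ on $[0,1]$, we have $\E\exp\big(\sum_\beta w(y_\beta)/(6L)\big)\le e^{7L}$. So $\sum_\beta w(y_\beta)\le48L^2$ outside an event of probability $e^{-L}$. In that case $\sum\bar w_\alpha\le48L^2$ and $\max\bar w_\alpha\le48L^2/D$, whence $\sum\bar w_\alpha^2\le M^{-c}$. Write
\[
R=\sum_\alpha\Delta_\alpha,\qquad S^2=\sum_\alpha\Delta_\alpha^2,\qquad \Sigma_k=\sum_\alpha(\Delta_\alpha/z_\alpha)^k .
\]
In the same case $S\le M^{-c}$, $|\Sigma_1-R|\le S$, $\Sigma_2\le4S^2$ and $|\Sigma_3|\le8S^3$. As $\Pi'''=\Pi\,(\Sigma_1^3-3\Sigma_1\Sigma_2+2\Sigma_3)$, we obtain, up to a negligible term,
\begin{equation}\label{taylor}
\E\Pi(1)=\E\big[\Pi(0)+\Pi'(0)+\tfrac12\Pi''(0)\big]+O\big(\E|R|^3+M^{-c}\,\E S^2\big).
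\end{equation}

Let $\E_\beta$ be the average over $y_\beta$ alone, and $\partial_\beta=1-\E_\beta$. The Efron--Stein inequality \cite{ES} states that ${\rm Var}\,\Phi\le\sum_\beta\E(\partial_\beta\Phi)^2$ for a function $\Phi$ of independent variables. In $G$ the operator $\partial_j$ replaces the factor $W(x,y_j)$ by $a(x)-U(x,y_j)$, and $\partial_j\ell=(q(y_j)-1)\E_j\ell$. With (\ref{q}) this gives
\[
|\partial_1\Delta|\le w(y_1)/D,\qquad |\partial_1\partial_2\Delta|\le5\sigma(y_1)\sigma(y_2).
\]
Hence $|\partial_\beta R|\le w(y_\beta)$. Given $y_\beta$, the variable $\partial_\beta R$ has mean zero, so that
\begin{equation}\label{cond}
\E\big[(\partial_\beta R)^2\,\big|\,y_\beta\big]\le25\,s\,\sigma(y_\beta)^2\sum_{\beta'}\big[(C^TC)_{\beta\beta'}\big]^2 .
\end{equation}
Summation over $\beta$ gives $\E R^2\le25Ks^2$. The same argument for one $\Delta_\alpha$ gives $\E S^2\le25MD^2s^2\le25Ks^2$.

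For the fourth moment, note that
\[
\E(\partial_\beta R^2)^2\le\E\big(R^2-(\E_\beta R)^2\big)^2\le8\,\E\big[(\E_\beta R)^2w(y_\beta)^2\big]+2\,\E\big[w(y_\beta)^2(\partial_\beta R)^2\big].
\]
Here $\E_\beta R$ is independent of $y_\beta$. The Efron--Stein inequality for $R^2$ and (\ref{cond}) yield
\[
\E R^4\le(\E R^2)^2+8M\,\E w^2\;\E R^2+50Ks\,\E[w^2\sigma^2].
\]
Define
\begin{equation}\label{err}
\begin{gathered}
s'=\E a^2+\E v^2+\E[w^2U^2],\\
\cE=s^2\Big(M^{-c}+\sqrt{M\E w^2}\Big)+L\,s^{3/2}\sqrt{s'} .
\end{gathered}
\end{equation}
From $\sigma^2\le\E_xU^2+\E a^2$ we get $\E[w^2\sigma^2]\le36L^2s'$. Also $Ks^2\le MD^3\bar U^2\le16L^4D/M\le M^{-c}$. Since $\E|R|^3\le(\E R^2\,\E R^4)^{1/2}$, the remainder in (\ref{taylor}) is $O(K\cE)$.

We turn to the main terms of (\ref{taylor}). By the column condition, $\Pi(0)=G_0^M\prod_\beta q(y_\beta)^D$. This weight keeps the $y_\beta$ independent and changes their law by the density $\rho=q^D/\E q^D$. Denote the new average by $\E_\rho$. It follows that $t_0=\E\Pi(0)$ and $\E\Pi'(0)=t_0M\,\E_\rho[G/\ell-1]$ do not depend on $C$, while
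\[
\tfrac12\E\Pi''(0)=t_0\sum_{\alpha<\alpha'}\E_\rho\big[(G_\alpha/\ell_\alpha-1)(G_{\alpha'}/\ell_{\alpha'}-1)\big].
\]
Let $x'$ be an independent copy of $x$, and mark its functions by a prime. Put $\gamma(x)=\E_\rho[W/q]$ and $\tilde T(x,x')=\E_\rho[WW'/q^2]-\gamma\gamma'$, the averages being over $y$. For $d_{\alpha\alpha'}=d$,
\[
\E_\rho\frac{G_\alpha G_{\alpha'}}{\ell_\alpha\ell_{\alpha'}}
=G_0^{-2}\,\E\big[(\gamma\gamma')^{D-d}(\gamma\gamma'+\tilde T)^d\big].
\]
Expand in $\tilde T$. The terms of order 0 and 1 are affine in $d$, so by (\ref{K}) their sum over $\alpha<\alpha'$ does not depend on $C$. What is left is
\begin{equation}\label{left}
G_0^{-2}\binom d2\E[\tilde T^2\tilde\omega_d],\qquad
\tilde\omega_d=2\int_0^1(1-\tau)(\gamma\gamma')^{D-d}(\gamma\gamma'+\tau\tilde T)^{d-2}d\tau .
\end{equation}

We replace $\tilde T$ and $\tilde\omega_d$ by the simpler functions
\begin{equation}\label{T}
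T(x,x')=\E_y[UU'],\qquad \omega_d=2\int_0^1(1-\tau)\,e^{-D(a+a')+\tau dT}\,d\tau .
\end{equation}
Since $T\le\min(a,a')$, for $0\le d\le D$ we have
\begin{equation}\label{om}
e^{-D(a+a')}\le\omega_d\le e^{-D\max(a,a')}\le1 .
\end{equation}
By (\ref{q}), $q^D\le2$ and $\E q^D\ge1$, we have $\rho\le2$ and $\rho=1+O(w+\E w)=1+O(w)$. Therefore
\[
\gamma=1-a+O(L^2/M),\qquad \tilde T=T-aa'+O(L^2/M).
\]
With $a\le L/D$ this gives $\tilde\omega_d=\omega_d\,(1+O(M^{-c}))$. Further, $\tilde T=\E_y[VV']$, where
\[
V=(\gamma-W/q)\sqrt\rho=U\sqrt\rho+O(a+v+\bar U).
\]
So $\E V^2=O(s)$ and $\E(V-U)^2=O(s')$. By Cauchy--Schwarz, $T$ and $\tilde T$ have $L^2$ norms $O(s)$, and $\tilde T-T$ has norm $O(\sqrt{ss'})$. Finally, $1\le\E q^D\le1+\E w^2$ and $t_0\le1$ imply $0\le t_0-G_0^M\le\min(1,M\E w^2)\le\sqrt{M\E w^2}$.

All these replacements cost $O(\cE)$ per 4-cycle. We have shown that for regular $u$, up to a negligible term,
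\begin{equation}\label{Psi}
\Psi(u)=\Psi_*(u)+\Psi_0(u)\sum_{\alpha<\alpha'}\binom{d_{\alpha\alpha'}}2\E\big[T^2\omega_{d_{\alpha\alpha'}}\big]+O(K\cE),
\end{equation}
where $\Psi_0=(p_1p_2G_0)^M$, and $\Psi_*$ does not depend on $C$.

\bigskip

It remains to see that the last term of (\ref{Psi}) is much smaller than the second. We pass to the variables
\[
b=\frac{B}{2\sqrt{\ln2}},\qquad x=\xi\sqrt{2\ln M},\qquad y=\eta\sqrt{2\ln M},\qquad e^{-u}=M^g .
\]
The Gaussian weight is then $M^{-\xi^2-\eta^2}$, and $U$ is within a factor 2 of $M^{-(g-2b\xi-2bJ\eta)_+}$. The bulk exponent of $Z$ for one REM with $M^t$ levels is
\[
\varphi(b,t)=\max_{\xi^2\le t}\,(t-\xi^2+2b\xi)=\begin{cases}t+b^2,&b^2\le t,\\ 2b\sqrt t,&b^2\ge t.\end{cases}
\]
Divide the entropy $1+h$ between the subsystems as follows:
\begin{equation}\label{f}
h_1=\min\Big(1,\frac{1+h}{1+J^2}\Big),\quad h_2=1+h-h_1,\quad f=\varphi(b,h_1)+\varphi(bJ,h_2).
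\end{equation}
Then $h<h_1\le1$, $h\le h_2<1$ and $h_2\ge J^2h_1$. We have $h_2=J^2h_1$ exactly when $h\le J^2$, and $h_2=h$ exactly when $h\ge J^2$. These are the two cases of \cite{AS}. The derivative
\[
\frac d{dt}\big[\varphi(b,t)+\varphi(bJ,1+h-t)\big]=\max\Big(1,\frac b{\sqrt t}\Big)-\max\Big(1,\frac{bJ}{\sqrt{1+h-t}}\Big)
\]
is nonnegative for $h\le t<h_1$, and is positive there if $bJ\ge1$. If $bJ<1$, then $\varphi(bJ,1)>2bJ$. In both cases
\begin{equation}\label{strict}
f>\varphi(b,h)+2bJ .
\end{equation}

By Laplace's method, $Da^0(x)$ is $M^{o(1)}$ times $M$ to the power $\max_\eta[h-\eta^2-(g-2b\xi-2bJ\eta)_+]$. This exponent has the sign of $\xi-\xi_*(g)$. Likewise, the exponent of $Dv^0(y)$ has the sign of $\eta-\eta_*(g)$. Here
\[
\xi_*(g)=\frac{g-\varphi(bJ,h)}{2b},\qquad \eta_*(g)=\frac{g-\varphi(b,h)}{2bJ}.
\]
Thus the cuts are at $\xi_*+o(1)$ and $\eta_*+o(1)$, and at any fixed distance below them $Da^0$ and $Dv^0$ are at most $M^{-c}$. By (\ref{strict}), $\eta_*(f)>1$. So for a small fixed $\varepsilon>0$,
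\begin{equation}\label{p2}
1-p_2\le M^{-1-c}\qquad\mbox{if }g\ge f-\varepsilon .
\end{equation}

Next we locate the regular $u$. Put $m_1=\min(1,\sqrt{h_1}/b)$ and $m_2=\min(1,\sqrt{h_2}/(bJ))$. Then $m_1\le m_2$, and the two maxima which make up $f$ are attained at $m_1b$ and $m_2bJ$. Fix $\delta>0$. Moving the point $(m_1b,m_2bJ)$ slightly towards the origin, we find a point with
\[
\xi,\eta<1,\qquad \xi^2+\eta^2<1+h,\qquad 1+h-\xi^2-\eta^2+2b\xi+2bJ\eta>f-\delta .
\]
If $p_1p_2\ge1-L/M$, a neighbourhood of this point is uncut, and for $g\le f-\delta$ it gives $MD\bar U\ge M^c$. Hence
\begin{equation}\label{gf}
g\ge f-o(1)\qquad\mbox{for all regular }u .
\end{equation}
In the other direction, write
\begin{equation}\label{Lam}
\Psi_0=p_2^M(1-\Lambda/M)^M,\qquad \Lambda=M(1-p_1G_0)\le M\langle\min(1,Da^0)\rangle .
\end{equation}
We use $\chi(z)\le e^{m_2z}$, and $1/m_1+h/m_2=h_1/m_1+h_2/m_2$, which holds because $h_1=1$ or $m_1=m_2$. This gives
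\begin{equation}\label{Lam2}
\Lambda\le M\big\langle(Da^0)^{m_1/m_2}\big\rangle\le M^{m_1(f-g)+o(1)} .
\end{equation}
From $Da\le L$ we have $Da\le2L[1-(1-a)^D]$, so $MD\bar U\le2L\Lambda$. Together with (\ref{p2}), this shows that
\begin{equation}\label{suff}
u\mbox{ is regular if }g\ge f-\varepsilon\mbox{ and }\Lambda\le N .
\end{equation}

For regular $u$ and bounded $g$, Laplace's method gives $s\le M^{-\theta(g)+o(1)}$, where
\[
\theta(g)=\min_{\xi\le\xi_*(g),\ \eta}I_g(\xi,\eta),\qquad I_g=\xi^2+\eta^2+2(g-2b\xi-2bJ\eta)_+ .
\]
The minimizer is unique by strict convexity. We claim that at $g=f$ it is $P=(\xi_0,\eta_0)$, with
\[
\xi_0=\min\Big(2b,\frac{\varphi(b,h_1)}{2b}\Big),\qquad \eta_0=\min\Big(2bJ,\frac{\varphi(bJ,h_2)}{2bJ}\Big).
\]
First, $h\le h_2$ and $h<h_1$ imply
\begin{equation}\label{light}
0<\xi_0\le\xi_*(f),\qquad 0<\eta_0<\eta_*(f),\qquad \xi_0<\xi_*(f)\ \mbox{ if }h<J^2 .
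\end{equation}
Put $\kappa=\eta_0/(bJ)\in(0,2]$. Since $\varphi(bJ,h_2)=J^2\varphi(b,h_2/J^2)$, we have $\kappa b\ge\xi_0$. If $\kappa b>\xi_0$, then $h>J^2$ and $\xi_0<2b$, so $\xi_0=\xi_*(f)$. In either case $P$ minimizes $\xi^2+\eta^2+\kappa(f-2b\xi-2bJ\eta)$ on the half-plane $\xi\le\xi_*(f)$. This function is at most $I_f$. It equals $I_f$ at $P$, because there the last bracket is nonnegative, and is zero when $\kappa<2$. The claim follows, and the minimal value is
\begin{equation}\label{theta}
\theta=\vartheta(b,h_1)+\vartheta(bJ,h_2),\qquad
\vartheta(b,t)=\begin{cases}2t-2b^2,&b^2\le t/3,\\ (t+b^2)^2/(4b^2),&t/3\le b^2\le t,\\ t,&b^2\ge t.\end{cases}
\end{equation}

The function $\theta(g)$ is convex, as $I$ is jointly convex and the constraint is linear. Lowering $g$ from $f$ by a small $\delta$, and $\xi_0$ by $\delta/(2b)$, lowers $I$. So $\theta(g)\ge\theta+c(g-f)$ for $g\ge f$. For large $g$ we use instead $s\le\langle U^2\rangle\le M^{4b^2(1+J^2)-2g}$. With (\ref{gf}), we get for regular $u$
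\begin{equation}\label{s}
s\le M^{-\theta+o(1)},\qquad\mbox{and}\qquad s\le M^{-\theta-c}\ \mbox{ if }g\ge f+\varepsilon .
\end{equation}
Always $\E T^2\le s^2$ and $\cE=O(L^2s^2)$. Hence, for $g\ge f+\varepsilon$, the last two terms of (\ref{Psi}) are $O(KM^{-2\theta-c})$.

There remains the range $|g-f|\le\varepsilon$, which we call the {\it window}. Fix a small square $\cN=\cN_1\times\cN_2$ centered at $P$, inside the open positive quadrant, and then take $\varepsilon$ small enough. For regular $u$ in the window, uniqueness of the minimizer gives
\begin{equation}\label{out}
\E[U^2;(\xi,\eta)\notin\cN]\le M^{-\theta-c}.
\end{equation}
By (\ref{strict}) and (\ref{light}), $w\le M^{-c}$ both for $\eta\in\cN_2$ and for $\eta\le1+c$. The first fact and (\ref{out}) give $\E[w^2U^2]\le M^{-\theta-c}$. The second gives $M\E w^2\le M^{-c}$, because $M\E w\le24L^2$, $w\le6L$, and the event $\eta>1+c$ has probability at most $M^{-1-c}$. By Cauchy--Schwarz,
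\[
\E a^2\le2s\,{\rm Prob}(\eta\in\cN_2)+2\,\E[U^2;(\xi,\eta)\notin\cN]\le M^{-\theta-c},
\]
and the same bound holds for $\E v^2$. So $s'\le M^{-\theta-c}$ and $\cE\le M^{-2\theta-c}$.

We can now integrate (\ref{Psi}) in (\ref{rep}). The weight of a 4-cycle whose two rows have $d$ common partners is
\begin{equation}\label{A}
A_N(d)=\int\Psi_0(u)\,\E[T^2\omega_d]\,du ,
\end{equation}
the integral being over the regular $u$ in the window. It is nondecreasing in $d$, and by (\ref{s}) it is at most $M^{-2\theta+o(1)}$. For a lower bound take $f+\delta\le g\le f+2\delta$, with $\delta>0$ arbitrarily small. By (\ref{p2}) and (\ref{Lam})--(\ref{suff}), such $u$ are regular and $\Psi_0\to1$. Keep only $x,x'$ within distance 1 of $\xi_0\sqrt{2\ln M}$, and $y$ within distance 1 of $\eta_0\sqrt{2\ln M}$. By (\ref{light}) these levels are uncut and $Da\to0$, so $\omega_d\to1$. Thus
\[
\E[T^2\omega_d]\ge M^{-2I_g(P)+o(1)}\ge M^{-2\theta-8\delta+o(1)} .
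\]

Usually $A_N$ hardly depends on $d$. Indeed, $0\le\omega_d-\omega_0\le\min(1,DT)$ and $T(x,x')^2\le T(x,x)T(x',x')$. By (\ref{out}), the pairs with $\xi$ or $\xi'$ outside $\cN_1$ contribute at most $M^{-2\theta-c}$ to $\E T^2$. The exponent of $D\langle U^2\rangle_y\ge DT(x,x)$ is continuous in $(\xi,g)$, and at $(\xi_0,f)$ it equals
\[
h+\xi_0^2-\theta\le h-\vartheta(bJ,h_2)\le h-h_2\le0 .
\]
One of the last two inequalities is strict unless $J^2\le h\le b^2J^2$. Outside this region, and for small $\cN$ and $\varepsilon$, we therefore have $DT\le M^{-c}$ on $\cN_1\times\cN_1$. We have proved the following.

\medskip
\noindent{\bf Theorem 1.} {\it Fix $B>0$, $0<J\le1$ and $0<h<1$, and let $\theta$ be given by (\ref{f}) and (\ref{theta}). There are $c>0$ and numbers $F_N$, $A_N(d)$, independent of $C$, such that for every matrix satisfying (\ref{reg})
\begin{equation}\label{main}
\langle\ln Z\rangle=F_N-\sum_{\alpha<\alpha'}\binom{d_{\alpha\alpha'}}2A_N(d_{\alpha\alpha'})+O\big((Q+MD^2)\,M^{-2\theta-c}\big).
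\end{equation}
The weight $A_N(d)$ is nondecreasing in $d$ and equals $M^{-2\theta+o(1)}$, uniformly in $0\le d\le D$. Unless $J^2\le h\le b^2J^2$, the sum in (\ref{main}) can be replaced by $Q\,A_N(0)$.}

\bigskip

We now calculate the constant inside the two spin glass phases, where $\theta=1+h$. The sign $\simeq$ means that the ratio tends to 1, uniformly in $d$ and in the window. In each phase we shall find explicit functions $\Lambda_0(u)$, $m(u)$ and $\Xi$ such that
\begin{equation}\label{scheme}
\Lambda\simeq\Lambda_0,\qquad \frac{d\ln\Lambda_0}{du}\simeq m,\qquad (MD)^2\,\E[T^2\omega_d]\simeq\Lambda_0^2\,\Xi(m,d/D),
\end{equation}
the last relation for regular $u$. They will have these properties: $\Lambda_0$ tends to 0 and to $\infty$ at the ends of the window; $m$ stays near $m_1$, and tends to $m_1$ where $\ln\Lambda_0$ is bounded; and $\Xi$ is a positive continuous function times a factor depending only on $N$. Take $\Lambda_0$ as the variable in (\ref{A}). By (\ref{p2}), (\ref{Lam}), (\ref{suff}) and dominated convergence,
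\begin{equation}\label{AXi}
A_N(d)\simeq\frac{\Xi(m_1,d/D)}{m_1(MD)^2}\int_0^\infty\Lambda_0e^{-\Lambda_0}d\Lambda_0=\frac{\Xi(m_1,d/D)}{m_1(MD)^2}.
\end{equation}
We shall also use $\int\chi(z)e^{-\nu z}dz=-\Gamma(-\nu)$, valid for $0<{\rm Re}\,\nu<1$.

Consider first $h<J^2$ and $B>B_c=2\sqrt{(1+h)\ln2/(1+J^2)}$. Here the subsystems freeze together, and $m_1=B_c/B<1$. Put
\[
\lambda^2=\lambda_1^2+\lambda_2^2,\quad m=-u/\lambda^2,\quad X=\lambda_1x-m\lambda_1^2,\quad Y=\lambda_2y-m\lambda_2^2 .
\]
Then $U=\chi(X+Y)$. At $g=f$ we have $m=m_1$, and $X=Y=0$ is the point $P$. The Gaussian density of $(X,Y)$ is
\[
\Omega\,\exp\Big(-m(X+Y)-\frac{X^2}{2\lambda_1^2}-\frac{Y^2}{2\lambda_2^2}\Big),\qquad
\Omega=\frac{e^{-m^2\lambda^2/2}}{2\pi\lambda_1\lambda_2}.
\]
Dominated convergence in the variables $X/\lambda_1$ and $X+Y$ gives
\begin{equation}\label{one}
\langle U\rangle\simeq\Omega\,\frac{\sqrt{2\pi}\,\lambda_1\lambda_2}{\lambda}\,|\Gamma(-m)| .
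\end{equation}
For the product of $U$ around a 4-cycle use the variables $X/\lambda_1$, $z_1=X+Y$, $z_2=X+Y'$ and $z_3=X'+Y$. With $\chi_m(z)=\chi(z)e^{-mz/2}$, the integrand is $\Omega^2\chi_m(z_1)\chi_m(z_2)\chi_m(z_3)\chi_m(z_2+z_3-z_1)$ times a Gaussian factor not exceeding $e^{-X^2/2\lambda_1^2}$. Since $\chi_m$ is bounded and integrable, dominated convergence and Plancherel's identity give
\begin{equation}\label{four}
\big\langle\langle UU'\rangle_y^2\big\rangle\simeq\Omega^2\,\frac{\sqrt\pi\,\lambda_1\lambda_2}{\lambda}\,{\cal I}(m),\qquad
{\cal I}(m)=\int_{-\infty}^\infty\Big|\Gamma\Big(i\tau-\frac m2\Big)\Big|^4\frac{d\tau}{2\pi}.
\end{equation}
For small $\varepsilon$ the square $\cN$ contains the set $|X|,|Y|\le cN$. So (\ref{one}) and (\ref{four}) remain true when the integrals are restricted to $\cN$. By (\ref{light}), a small $\cN$ is uncut and $Da\le M^{-c}$ on it. Hence, by (\ref{om}) and (\ref{Lam}), the quantities $\Lambda/(MD)$ and $\E[T^2\omega_d]$ lie between the restricted and the full integrals, up to factors $1+o(1)$. This proves (\ref{scheme}), with $\Lambda_0$ equal to $MD$ times the right side of (\ref{one}), and
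\[
\Xi=\frac{\lambda\,{\cal I}(m)}{2\sqrt\pi\,\lambda_1\lambda_2\,\Gamma(-m)^2}.
\]

Consider next $J^2<h<b^2J^2$. Here the subsystems have frozen one after the other, and $m_1=1/b<m_2=\sqrt h/(bJ)<1$. Define $y_D>0$ by $D|\Gamma(-m_2)|e^{-y_D^2/2}=\sqrt{2\pi}\lambda_2$, so that $y_D/\lambda_2\to m_2$. Put
\[
X=u+\lambda_1x+\lambda_2y_D,\qquad Y=\lambda_2(y-y_D),\qquad m=-(u+\lambda_2y_D)/\lambda_1^2 .
\]
Again $U=\chi(X+Y)$. Also $m=\xi_*(g)/b+o(1)$ is near $m_1$, so that $\zeta=m/m_2$ stays in a compact part of $(0,1)$. The Gaussian densities of $X$ and $Y$, multiplied by $M$ and by $D$, are
\[
\Theta\,e^{-mX-X^2/2\lambda_1^2}\quad\mbox{and}\quad \frac{e^{-Yy_D/\lambda_2-Y^2/2\lambda_2^2}}{|\Gamma(-m_2)|},
\qquad \Theta=\frac{Me^{-m^2\lambda_1^2/2}}{\sqrt{2\pi}\,\lambda_1}.
\]
By (\ref{p2}), the cut of $y$ changes $Da$ and $DT$ by $o(1)$. Fix $X,X'$ and put $t=e^{m_2X}$, $t'=e^{m_2X'}$. Using $UU'=U+U'-(1-WW')$, we find
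\begin{equation}\label{k}
Da\to t,\qquad DT\to k(t,t')=t+t'-\big(t^{1/m_2}+t'^{\,1/m_2}\big)^{m_2}.
\end{equation}
In particular, such $x,x'$ are uncut for large $N$. By (\ref{om}), $(DT)^2\omega_d\le\min(1,Da)\min(1,Da')$. Moreover $Da^0=O(e^{Xy_D/\lambda_2})$, so $\min(1,Da^0)e^{-mX}=O(e^{-c|X|})$. We may therefore pass to the limit in the integrals over $X$ and $X'$. This proves (\ref{scheme}) with $\Lambda_0=\Theta|\Gamma(-\zeta)|/m_2$ and $\Xi(m,r)=\Phi_\zeta(r)$, where
\begin{equation}\label{Phi}
\Phi_\zeta(r)=\frac1{\Gamma(-\zeta)^2}\int_0^\infty\!\!\int_0^\infty\frac{2(e^{rk}-1-rk)}{r^2}\;\frac{e^{-t-t'}\,dt\,dt'}{(tt')^{1+\zeta}} .
\end{equation}
At $r=0$ the first fraction under the integral is read as $k^2$. Substituting the two functions $\Xi$ in (\ref{AXi}), we obtain:

\medskip
\noindent{\bf Theorem 2.} {\it Under the assumptions of Theorem 1, the following hold uniformly in $0\le d\le D$. If $h<J^2$ and $B>B_c$, then
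\begin{equation}\label{SG1}
A_N(d)\simeq\frac1{(MD)^2}\;\frac{\sqrt{1+J^2}}{JB_c\sqrt{2\pi N}}\;\frac{{\cal I}(B_c/B)}{\Gamma(-B_c/B)^2},
\end{equation}
with ${\cal I}$ from (\ref{four}). If $J^2<h<b^2J^2$, then
\begin{equation}\label{SG2}
A_N(d)\simeq\frac b{(MD)^2}\;\Phi_{J/\sqrt h}\Big(\frac dD\Big),
\end{equation}
with $\Phi$ from (\ref{k}) and (\ref{Phi}).}

\medskip

The two phases thus respond to the matrix in different ways. In the first, only the total number of 4-cycles counts, and there is a factor $N^{-1/2}$. In the second this factor is absent, and since $\Phi_\zeta$ is strictly increasing, a 4-cycle costs more when its two rows share a positive fraction of their partners.

\bigskip

Finally we apply (\ref{main}) to particular matrices. The sum in it is exponentially larger than the remainder whenever $Q\ge cMD^2$. For $h>1/2$ this holds for every $C$, because $CC^T$ has the eigenvalue $D^2$ and so $K\ge D^4$.

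For any $h$ it holds for translation invariant constraints. Label the levels by spin configurations, written as vectors of $\{0,1\}^N$, and let $C_{\alpha\beta}=1$ when $\alpha+\beta$ (mod 2) lies in a given set ${\cal S}$ of size $D$. For $\alpha\ne\alpha'$, the number $d_{\alpha\alpha'}$ counts the ordered pairs in ${\cal S}$ with sum $\alpha+\alpha'$, so it is even. By (\ref{K}), $4Q\ge MD(D-1)$. Also $K/M$ is the number of quadruples in ${\cal S}$ with sum zero.

The overlap of the two configurations is fixed when ${\cal S}$ is a Hamming sphere. Let its radius be $\nu N+o(N)$, $0<\nu<1/2$, so that $h=H(\nu)$, the binary entropy in bits. Kirshner and Samorodnitsky \cite[Proposition 1.1 and Theorem 1.8]{KS} showed that the number of such quadruples is $D^2M^{\psi(\nu)+o(1)}$, where
\[
\psi(\nu)=H(2z)+4z+2(1-2z)H\Big(\frac{\nu-z}{1-2z}\Big)-2H(\nu),\qquad z=\frac{3-\sqrt{1+8(1-2\nu)^2}}8 .
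\]

\medskip
\noindent{\bf Corollary.} {\it Under the assumptions of Theorem 1, suppose that $h>1/2$ or that $C$ is translation invariant. Then $F_N-\langle\ln Z\rangle$ equals the sum in (\ref{main}) up to a factor $1+O(M^{-c})$, and in particular
\[
F_N-\langle\ln Z\rangle={\rm tr}\,(CC^T)^2\;M^{-2\theta+o(1)} .
\]
For a fixed overlap $1-2\nu\in(0,1)$ this is $M^{1+2h+\psi(\nu)-2\theta+o(1)}$, which is $2^{-(1-\psi(\nu))N+o(N)}$ in both spin glass phases.}

\medskip

For example, at $\nu=0.11$, where $h\approx0.50$, the spin glass with fixed overlap loses about $2^{-0.67N}$. A matrix of disjoint blocks with the same $h$ has $K=MD^3$ and loses about $2^{-0.50N}$.

Since $\theta\ge1+h$, any two matrices satisfying (\ref{reg}) with the same $D$ give free energies within $2^{-(1-h)N+o(N)}$ of each other. All corrections in powers of $1/N$ are therefore determined by the number of partners. The geometry appears beyond them, and by (\ref{theta}) its effect has several regimes even inside the paramagnetic phase.

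For $h\le1/2$ and matrices with very few 4-cycles, Theorem 1 gives only an upper bound on this effect, and we expect longer cycles to take over. The ferromagnetic variant of \cite{AS}, which describes decoding, is not treated here.

\end{document}
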